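# A SHORT PROOF OF WEI'S THEOREM ON MULTIVARIATE ADAPTIVE STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

> Wei (1987) proved that a multivariate Venter scheme is asymptotically efficient for estimation and for control. He assumed i.i.d. errors with finite covariance, a bounded Lipschitz Jacobian satisfying the Nevelson–Hasminskii positivity condition, and suitable spacings and weights. We give a short proof by showing, under these assumptions, that the estimate is almost surely within $o(n^{-1/2})$ of an average of i.i.d. vectors. The argument rests on a telescoping identity and the symmetry of the paired errors.

*AMS subject classification.* Primary 62L20.

*Key words and phrases.* Venter scheme, almost sure representation, asymptotic efficiency.

## 1. Introduction

Suppose that an experiment run at a level $x\in R^p$ produces the response

$$Y=f(x)+\varepsilon, \tag{1.1}$$

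where $f\colon R^p\to R^p$ is unknown and the errors of different runs are i.i.d. with mean $0$ and covariance matrix $\Sigma$. We seek the level $\theta$ at which $f(\theta)=0$. Write $B$ for the Jacobian of $f$ at $\theta$ and put $V=B^{-1}\Sigma(B^{-1})'$.

If $f$ is linear and $B$ is known, the least-squares estimate from $n$ runs is $\hat\theta_n=\theta-B^{-1}\bar\varepsilon_n$, where $\bar\varepsilon_n$ is the mean error. Being an i.i.d. average, it satisfies

$$n^{1/2}(\hat\theta_n-\theta)\to N(0,V)\quad\text{in distribution}; \tag{1.2}$$

$$\text{the set of limit points of }\Big(\frac{n}{2\log\log n}\Big)^{1/2}(\hat\theta_n-\theta)\text{ is }\{V^{1/2}u:\|u\|\le1\}\quad\text{a.s.}; \tag{1.3}$$

$$\frac1{\log n}\sum_{i=1}^n(\hat\theta_i-\theta)(\hat\theta_i-\theta)'\to V\quad\text{a.s.} \tag{1.4}$$

An adaptive Robbins–Monro (1951) procedure aims at the same behavior when $f$ is nonlinear and $B$ is unknown. For $p=1$, Venter (1967) estimated $B$ from pairs of runs, and Lai and Robbins (1979) showed how to keep the cost of the runs at order $\log n$. For general $p$, Nevelson and Hasminskii (1973) obtained (1.2). The main result of Wei (1987), his Theorem 2, gives (1.2)–(1.4) together with logarithmic cost.

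Wei takes a rate of consistency from the argument of Nevelson and Hasminskii. He then compares the scheme with an auxiliary recursion, using matrix products and regularly varying sequences. The errors in that recursion are still multiplied by random gains, so each limit theorem has to be established for randomly weighted sums. For this he uses a martingale central limit theorem and two theorems of Lai and Robbins (1978). The later central limit theorems of Leluc and Portier (2020) and Boyer and Godichon-Baggioni (2020) also leave the gain inside the leading martingale. They assume symmetric gains and more than two moments.

Here we remove the gain from the errors by multiplying the recursion by the estimated Jacobian. The recursion then telescopes, leaving a remainder that involves the increments of the Jacobian estimate. The noise in such an increment consists of *differences* of paired errors, whereas the new iterate depends on those errors only through their *sums*. Given the sums, the differences have mean zero. The $L^2$ martingale convergence theorem and Kronecker's lemma therefore dispose of the remainder, and all of Wei's conclusions reduce to facts about i.i.d. sums. No auxiliary recursion is needed, nor any central limit theorem or law of the iterated logarithm for dependent variables.

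Deducing limit theorems from an almost sure representation is an idea of Kersting (1977) and Ruppert (1982). Schwabe (1986) applied it to one-dimensional adaptive procedures. Multiplying by the inverse gain and summing by parts is familiar from the study of averaged iterates, and An and Huo (2026, Lemma 3.1) do this with a random matrix gain. Their bound on the remainder requires much smaller increments than occur here (see Remark 2). Our contribution is the treatment of the remainder in Step 3 of the proof.

Section 2 lists the classical results we use and proves two lemmas. Section 3 describes the scheme and proves the theorem, including consistency.

## 2. Two lemmas

Vectors carry the Euclidean norm and matrices the operator norm. We use the following classical results.

**(A)** A series of martingale differences with summable second moments converges a.s.

**(B)** (Kronecker's lemma.) If $\sum x_k$ converges and $0<a_k\uparrow\infty$, then $\sum_1^m a_kx_k=o(a_m)$.

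**(C)** [Robbins and Siegmund (1971).] Let $Q_m$ be finite nonnegative random variables, not necessarily integrable, adapted to a filtration $\{\mathscr G_m\}$. If $\sum\{E(Q_{m+1}\mid\mathscr G_m)-Q_m\}^+<\infty$ a.s., then $Q_m$ has a finite limit a.s.

**(D)** Partial sums $S_m$ of i.i.d. vectors obey the strong law of large numbers when the mean exists. If the mean is $0$ and the covariance matrix is $\Gamma$, then $m^{-1/2}S_m\to N(0,\Gamma)$ in distribution. Moreover, $(2m\log\log m)^{-1/2}S_m$ is a.s. bounded, and its set of limit points is a.s. $\{\Gamma^{1/2}u:\|u\|\le1\}$ [see Berning (1979)].

**LEMMA 1.** *Let $\mathscr J$ be a bounded set of $p\times p$ matrices with closed convex hull $\mathscr C$. Suppose that, for some $\rho>0$,*

$$u'GH'u\ge\rho\|u\|^2\quad\text{for all }G,H\in\mathscr J,\ u\in R^p. \tag{2.1}$$

*Then there are constants $\eta>0$, $L<\infty$ and $0<\kappa<\frac12$ such that every matrix $W$ within distance $\eta$ of $\mathscr C$ is invertible and satisfies*

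$$\|W^{-1}\|\le L,\qquad x'W^{-1}Gx\ge\kappa\|x\|^2\quad\text{for all }G\in\mathscr C,\ x\in R^p.$$

**PROOF.** The left side of (2.1) is linear in each of $G$ and $H$, so (2.1) extends to $G,H\in\mathscr C$. Taking $G=H$ shows that every $H\in\mathscr C$ is invertible. Writing $x=H'u$, we get $x'H^{-1}Gx=u'GH'u>0$ on the compact set $\{G,H\in\mathscr C,\ \|x\|=1\}$. The lemma follows by compactness and the continuity of inversion. □

The next lemma is known [cf. Lai and Robbins (1979)]. Its proof is the i.i.d. case of the summation by parts in Wei's Lemma 5.

**LEMMA 2.** *Let $S_k=\xi_1+\dots+\xi_k$, where the $\xi_i$ are i.i.d. vectors with mean $0$ and covariance matrix $\Gamma$. Then*

$$\frac1{\log m}\sum_{k=1}^m\frac{S_kS_k'}{k^2}\to\Gamma\quad a.s.$$

**PROOF.** By polarization we may take the $\xi_i$ to be scalar. With $q_k=\xi_1^2+\dots+\xi_k^2$, summation by parts gives

$$\sum_{k=1}^m\frac{S_k^2-q_k}{k(k+1)}=2\sum_{k=2}^m\frac{S_{k-1}\xi_k}{k}-\frac{S_m^2-q_m}{m+1}.$$

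Since $\sum 1/(k\log^2k)<\infty$, the series $\sum S_{k-1}\xi_k/(k\log k)$ converges a.s. by (A). By (B) and (D), the right side is therefore $o(\log m)$ a.s. As $q_k/k\to\Gamma$, we obtain $\sum_1^mS_k^2/\{k(k+1)\}=(\Gamma+o(1))\log m$. Replacing $k(k+1)$ by $k^2$ adds at most $\sum_1^\infty S_k^2/k^3$, which has finite expectation. □

## 3. Almost sure representation and asymptotic efficiency of the multivariate Venter scheme

Fix positive spacings $c_k$ and positive weights $\lambda_k$, and let $\Lambda_k=\lambda_1+\dots+\lambda_k$. Let $e_1,\dots,e_p$ be the standard basis of $R^p$. The starting point $X_1$ is any fixed vector, or any random vector independent of the errors. Stage $k$ consists of the $2p$ runs

$$X_{kj}^{\pm}=X_k\pm c_ke_j,\qquad Y_{kj}^\pm=f(X_{kj}^\pm)+\varepsilon_{kj}^\pm,\qquad j=1,\dots,p.$$

Let $Y_k$ be the mean of these $2p$ responses and $\varepsilon_k$ the mean of their errors. Let $Z_k$ be the matrix with columns $(Y_{kj}^+-Y_{kj}^-)/(2c_k)$. The scheme is

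$$X_{k+1}=X_k-\frac1kU_kY_k,\qquad W_{k+1}=\frac1{\Lambda_k}\sum_{i=1}^k\lambda_iZ_i,\qquad W_1=0, \tag{3.1}$$

where $U_k=W_k^{-1}$ if $W_k$ is invertible and $U_k=I$ otherwise.

The estimate in use at the $n$th run is $\hat\theta_n=X_m$, where $m=\lceil n/(2p)\rceil$. The cost of the first $n=2pm$ runs is

$$K_n=\sum_{k=1}^m\sum_{j=1}^p\sum_{\pm}(X_{kj}^\pm-\theta)(X_{kj}^\pm-\theta)'.$$

**THEOREM.** *Let $f(\theta)=0$, let $J=(\partial f_i/\partial x_j)$ be the Jacobian of $f$, and put $B=J(\theta)$. Suppose that*

$$J\text{ is bounded and Lipschitz on }R^p; \tag{3.2}$$

$$J(x)J(y)'+J(y)J(x)'\ge2\rho I\quad\text{for some }\rho>0\text{ and all }x,y; \tag{3.3}$$

$$\text{the }\varepsilon_{kj}^\pm\text{ are i.i.d. with mean }0\text{ and covariance matrix }\Sigma; \tag{3.4}$$

$$c_k=o(k^{-1/2}); \tag{3.5}$$

$$\sum_{k\ge3}\Big(\frac{\lambda_k}{c_k\Lambda_k}\Big)^2\log\log k<\infty,\qquad \frac{\Lambda_k^2}{\log\log k}\uparrow\infty. \tag{3.6}$$

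*Then, with $S_m=\varepsilon_1+\dots+\varepsilon_m$,*

$$X_{m+1}=\theta-B^{-1}S_m/m+o(m^{-1/2})\quad a.s. \tag{3.7}$$

*Consequently $\hat\theta_n$ satisfies* (1.2)–(1.4), *and*

$$K_n/\log n\to V\quad a.s. \tag{3.8}$$

**REMARK 1.** The hypotheses are Wei's (4.9)–(4.13), except that (3.5) is weaker than his $c_k=o((k\log\log k)^{-1/2})$. The conclusions are his, with (3.7) added and one misprint corrected. For nonsingular $V$ the limit set in (1.3) is $\{x:x'V^{-1}x\le1\}$. Wei's (1.8) has $V$ in place of $V^{-1}$, and the case $p=1$ shows that the inverse is intended.

**PROOF OF THE THEOREM.** Translate so that $\theta=0$. All $O$ and $o$ relations below hold almost surely. Their constants, and the meaning of "large," may depend on the sample path.

Let $\mathscr F_k$ be generated by $X_1$ and the errors of the first $k$ stages, so that $X_k$, $W_k$ and $U_k$ are $\mathscr F_{k-1}$-measurable. Let $D_k$ be the matrix with columns $(\varepsilon_{kj}^+-\varepsilon_{kj}^-)/2$. By (3.2),

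$$Y_k=f(X_k)+\delta_k+\varepsilon_k,\qquad Z_k=J(X_k)+O(c_k)+D_k/c_k, \tag{3.9}$$

where $\delta_k=O(c_k)$ is $\mathscr F_{k-1}$-measurable. Put

$$\ell_k=(\log\log\max(k,3))^{1/2},\qquad b_k=\frac{\ell_k\lambda_k}{c_k\Lambda_k}.$$

Condition (3.6) says that $\sum b_k^2<\infty$ and $\Lambda_k/\ell_k\uparrow\infty$.

*Step 1. Consistency.* We recover the rate of Nevelson and Hasminskii by the usual Lyapunov argument. The series

$$\sum\frac{\ell_k\lambda_k}{\Lambda_k}\big(Z_k-J(X_k)\big)=\sum b_k\big(D_k+O(1/k)\big)$$

converges by (A) and the Cauchy–Schwarz inequality. Hence, by (B),

$$W_{m+1}=\frac1{\Lambda_m}\sum_{k=1}^m\lambda_kJ(X_k)+o(1/\ell_m). \tag{3.10}$$

Let $\mathscr C$ be the closed convex hull of the matrices $J(x)$. By (3.10), $W_m$ is bounded and its distance from $\mathscr C$ tends to $0$. Also $f(x)=Gx$ with $G=\int_0^1J(tx)\,dt\in\mathscr C$. Since (3.3) gives (2.1), Lemma 1 shows that for large $m$,

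$$U_m=W_m^{-1},\qquad\|U_m\|\le L,\qquad X_m'U_mf(X_m)\ge\kappa\|X_m\|^2. \tag{3.11}$$

Using $f(X_m)=O(\|X_m\|)$ and $\delta_m=o(m^{-1/2})$, we find that for large $m$,

$$
\begin{aligned}
E(\|X_{m+1}\|^2\mid\mathscr F_{m-1})
&=\Big\|X_m-\frac{U_m(f(X_m)+\delta_m)}m\Big\|^2+\frac{\operatorname{tr}(U_m\Sigma U_m')}{2pm^2}\\
&\le(1-2\kappa/m)\|X_m\|^2+O(m^{-3/2})(1+\|X_m\|^2)\\
&\le(1-\kappa/m)\|X_m\|^2+O(m^{-3/2}).
\end{aligned}
$$

Now $(m+1)^\kappa(1-\kappa/m)\le m^\kappa$ and $\sum m^{\kappa-3/2}<\infty$. Thus (C) applies to $Q_m=m^\kappa\|X_m\|^2$ and yields

$$X_m=O(m^{-\kappa/2}). \tag{3.12}$$

*Step 2. The Jacobian estimate.* By (3.2), (3.5) and (3.12),

$$\sum\frac{\ell_k\lambda_k}{\Lambda_k}\|J(X_k)-B\|=\sum b_k\,O(k^{-(1+\kappa)/2})<\infty.$$

Another application of (B) turns (3.10) into the rate found in Wei's (4.24):

$$W_{m+1}-B=o(1/\ell_m). \tag{3.13}$$

*Step 3. The representation.* Define

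$$R_k=kW_{k+1}X_{k+1}+S_k.$$

For large $k$, the recursion (3.1) reads $kW_k(X_{k+1}-X_k)=-f(X_k)-\delta_k-\varepsilon_k$. Therefore

$$R_k-R_{k-1}=k(W_{k+1}-W_k)X_{k+1}+\big(W_kX_k-f(X_k)-\delta_k\big). \tag{3.14}$$

We measure both terms against the running maximum of the normalized iterates. Put

$$M_k=1+\max_{i\le k}\frac{i^{1/2}\|X_{i+1}\|}{\ell_i},\qquad v_k=\frac{k^{1/2}X_{k+1}}{\ell_kM_k},$$

so that $\|v_k\|\le1$. By (3.9) and the boundedness of $J$ and $W_k$,

$$W_{k+1}-W_k=\frac{\lambda_k}{\Lambda_k}(Z_k-W_k)=\frac{b_k}{\ell_k}\big(D_k+O(c_k)\big).$$

In view of (3.5), the first term on the right of (3.14) is thus $k^{1/2}M_kb_kD_kv_k+o(M_kb_k)$. By (3.5), (3.12) and (3.13), the second is

$$(W_k-B)X_k+O(\|X_k\|^2+c_k)=o(\|X_k\|/\ell_{k-1})+o(k^{-1/2})=o(M_kk^{-1/2}).$$

Hence

$$R_k-R_{k-1}=k^{1/2}M_k\,b_kD_kv_k+M_k\,o(b_k+k^{-1/2}). \tag{3.15}$$

We now use the pairing. Exchanging $\varepsilon_{kj}^+$ and $\varepsilon_{kj}^-$ for every $j$ preserves the joint law of the errors, fixes $\varepsilon_k$ and changes the sign of $D_k$. Since the errors of stage $k$ are independent of $\mathscr F_{k-1}$, it follows that

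$$E(D_k\mid\mathscr F_{k-1},\varepsilon_k)=0. \tag{3.16}$$

By (3.1) and (3.9), $X_{k+1}$ is determined by $\mathscr F_{k-1}$ and $\varepsilon_k$, and hence so is $v_k$. Thus the $D_kv_k$ are martingale differences for $\{\mathscr F_k\}$, with second moments at most $E\|D_1\|^2$. By (A), $\sum b_kD_kv_k$ converges.

Sum (3.15) over $k$. To the first term apply (B), path by path, with $a_k=k^{1/2}M_k$. For the second use $M_k\le M_m$ and $\sum_1^m(b_k+k^{-1/2})=O(m^{1/2})$, which holds because $\sum b_k^2<\infty$. The result is

$$R_m=o(m^{1/2}M_m). \tag{3.17}$$

This forces $M_m$ to be bounded. Indeed, $mX_{m+1}=U_{m+1}(R_m-S_m)$ for large $m$, and $S_m=O(m^{1/2}\ell_m)$ by (D). So by (3.11) and (3.17) there is a finite random $C$ such that

$$m^{1/2}\|X_{m+1}\|/\ell_m\le C+M_m/2\quad\text{for all }m.$$

Taking maxima gives $M_m\le1+C+M_m/2$, that is, $M_m\le2+2C$.

We conclude that $R_m=o(m^{1/2})$ and $mX_{m+1}=O(m^{1/2}\ell_m)$. By (3.13),

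$$mBX_{m+1}+S_m=R_m-(W_{m+1}-B)\,mX_{m+1}=o(m^{1/2}),$$

which is (3.7).

*Step 4. The limit theorems.* The vectors $-B^{-1}\varepsilon_k$ are i.i.d. with mean $0$ and covariance matrix $V/(2p)$. Since $\hat\theta_n=X_m$ with $n\sim2p(m-1)$, (3.7) and (D) give (1.2) and (1.3).

The squared norms of the first $m$ remainders in (3.7) sum to $o(\log m)$. Lemma 2, with the Cauchy–Schwarz inequality for the cross terms, therefore gives

$$2p\sum_{k=1}^mX_kX_k'=V\log m+o(\log m).$$

This proves (1.4), because each $X_k$ is the estimate for $2p$ consecutive runs and $X_m\to0$. Finally,

$$K_n=2p\sum_{k=1}^mX_kX_k'+2\Big(\sum_{k=1}^mc_k^2\Big)I,$$

and the last term is $o(\log m)$ by (3.5). This proves (3.8). □

**REMARK 2.** The role of (3.16) can be seen from the choice made by Lai and Robbins (1979), namely $\lambda_k=c_k^2=k^{-1}(\log k)^{-2\alpha}$ for $k\ge2$, with $0<\alpha<\frac12$. The coefficient $b_k/\ell_k$ of $D_k$ in $W_{k+1}-W_k$ is then of order $k^{-1/2}(\log k)^{\alpha-1}$. Estimating the first term of (3.14) by its norm would bound $R_m$ only by $m$, up to logarithmic factors. The cancellation supplied by the paired runs brings this down to $o(m^{1/2})$. It requires no symmetry of the error distribution, only that the two errors in a pair can be exchanged.

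## References

AN, S. and HUO, X. (2026). When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold. arXiv:2604.23498.

BERNING, J. A., JR. (1979). On the multivariate law of the iterated logarithm. *Ann. Probab.* **7** 980–988.

BOYER, C. and GODICHON-BAGGIONI, A. (2020). On the asymptotic rate of convergence of stochastic Newton algorithms and their weighted averaged versions. arXiv:2011.09706.

KERSTING, G. (1977). Almost sure approximation of the Robbins–Monro process by sums of independent random variables. *Ann. Probab.* **5** 954–965.

LAI, T. L. and ROBBINS, H. (1978). Limit theorems for weighted sums and stochastic approximation processes. *Proc. Nat. Acad. Sci. U.S.A.* **75** 1068–1070.

LAI, T. L. and ROBBINS, H. (1979). Adaptive design and stochastic approximation. *Ann. Statist.* **7** 1196–1221.

LELUC, R. and PORTIER, F. (2020). Asymptotic analysis of conditioned stochastic gradient descent. arXiv:2006.02745.

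NEVELSON, M. B. and HASMINSKII, R. Z. (1973). An adaptive Robbins–Monro procedure. *Automat. Remote Control* **34** 1594–1607.

ROBBINS, H. and MONRO, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* **22** 400–407.

ROBBINS, H. and SIEGMUND, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics* (J. S. Rustagi, ed.) 233–257. Academic, New York.

RUPPERT, D. (1982). Almost sure approximations to the Robbins–Monro and Kiefer–Wolfowitz processes with dependent noise. *Ann. Probab.* **10** 178–187.

SCHWABE, R. (1986). Strong representation of an adaptive stochastic approximation procedure. *Stochastic Process. Appl.* **23** 115–130.

VENTER, J. (1967). An extension of the Robbins–Monro procedure. *Ann. Math. Statist.* **38** 181–190.

WEI, C. Z. (1987). Multivariate adaptive stochastic approximation. *Ann. Statist.* **15** 1115–1130.
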